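# The Zdeborová–Boettcher conjecture fails for random regular graphs of every large degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zdeborová and Boettcher conjectured that in a random regular graph the maximum cut and the bisection width add up, asymptotically, to the number of edges. We prove that this is false for every sufficiently large degree, odd or even. Along an infinite sequence of graph sizes, the sum falls short of the number of edges by a linear amount. On the same sequence, the ground state energy at zero magnetization depends on the fraction of antiferromagnetic bonds. The cause is the presence of free spins, which can cancel a weak ferromagnetic order at no cost. The proof uses the recent theorem that the zero-temperature Parisi measure of the Sherrington–Kirkpatrick model has full support.

## 1. Introduction

Split the vertices of a graph into two groups and count the edges between them. The largest possible count is the maximum cut $|MC|$. The smallest count over splittings into equal halves is the bisection width $|BW|$. On a general graph the two numbers are unrelated. For a uniformly random $r$-regular graph on $n$ vertices, Zdeborová and Boettcher [1] conjectured that
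$$|MC|+|BW|=|E|+o(n),\tag{1}$$
where $|E|=rn/2$. Their reason was that both problems should be described by the same symmetric solution of the cavity equations. We show that (1) is false once $r$ is large.

**Theorem 1.** *There is $r_0$ such that the following holds for every $r\ge r_0$, with $c_r=\exp(-r^{1/200})$. For every large even $N$ there is an even $n\in[c_rN,N]$ such that a uniformly random $r$-regular graph on $n$ vertices satisfies*
$$|MC|+|BW|\le |E|-c_r n/15$$
*with probability tending to one as $N\to\infty$.*

The theorem has two restrictions. The threshold $r_0$ is not explicit. Also, the inequality is proved along a sequence of sizes rather than for all sizes, which is enough to refute (1).

Section 2 restates the result for Ising models, and Section 3 recalls earlier work. Section 4 gives the proof, apart from two estimates established in Sections 5 and 6.

## 2. Statistical physics formulation

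We work in the configuration model, with $n$ even. Give the edges independent signs $J_e=\pm1$ of mean $b$, called the *bias*. In the notation of [1], $b=1-2\rho$. We maximize the energy
$$H(\sigma)=\sum_{e=uv}J_e\sigma_u\sigma_v,\qquad \sigma\in\{\pm1\}^n .$$
Let $f_n(b)$ be the expected maximum subject to $\sum_u\sigma_u=0$. Let $s$ be the limit superior of $n^{-1}\mathbb E\max H$ for the unconstrained spin glass, $b=0$. Put
$$b_0=12/\sqrt r,\qquad \eta=c_r/5 .$$

**Theorem 2.** *For $r\ge r_0$ and every large even $N$, there is an even $n\in[c_rN,N]$ with $f_n(b_0)>(s+\eta)n$.*

Since $f_n(0)\le sn+o(n)$, this also refutes, for $r\ge r_0$, the conjecture in [1] that the ground state energy at zero magnetization is independent of $\rho$.

*Proof of Theorem 1.* The balanced maximum at $b=1$ is $|E|-2|BW|$, and the unconstrained maximum at $b=-1$ is $2|MC|-|E|$. By Lemma 4 below, their expectations are at least $f_n(b_0)-o(n)$ and at most $sn+o(n)$, respectively. Hence $\mathbb E(|E|-|MC|-|BW|)\ge\eta n/2-o(n)$. Both maxima concentrate by Azuma's inequality, and the configuration model is simple with probability bounded away from zero. ∎

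Throughout, $r$ is large and fixed, and $c,C$ denote absolute positive constants. The symbol $o(\cdot)$ and the phrase "with high probability" (whp) refer to large graphs. We set
$$a=r^{-1/40},\qquad \varepsilon=a^2/10,\qquad \xi=40a,\qquad L=r^{1/2000}.$$

## 3. Previous results

Dembo, Montanari and Sen [2] proved (1) up to an error $n\,o(\sqrt r)$ as $r\to\infty$, by comparison with the Sherrington–Kirkpatrick (SK) model. The limit of $|MC|/n$ exists [3, 4]. So does that of the maximum bisection [5], and the two agree [6]. The positive-temperature form of (1) holds up to the reconstruction threshold, by Coja-Oghlan, Loick, Mezei and Sorkin [7] together with Gheissari, Perkins and Yap [8]. Against this evidence, Csóka suggested in [9] that a slight imbalance should help a bisection, and conjectured that $|MC|+|BW|$ is smaller than $|E|$.

We use the following facts about the SK model, normalized to have covariance $(\sigma\cdot\sigma')^2/2n$. Its maximal energy per spin in a field $h$ is [10, 11]
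$$P(h)=\inf_\gamma\ \sup_{|u|\le1}\ \Big\{\mathbb E\Big|h+W_1+\int_0^1\gamma_tu_t\,dt\Big|-\frac12\int_0^1\gamma_t(\mathbb Eu_t^2+t)\,dt\Big\}.\tag{2}$$
Here $W$ is a Brownian motion, $u$ is adapted, and $\gamma\ge0$ is nondecreasing and integrable.

For the minimizer at $h=0$, let $\Phi$ solve the Parisi equation
$$\Phi_t+\tfrac12(\Phi_{xx}+\gamma\Phi_x^2)=0,\qquad \Phi(1,x)=|x|.$$
It is even in $x$, and its spatial derivatives are bounded for $t\le1/2$. The optimal control is the martingale $u_t=\Phi_x(t,X_t)$, where $dX=\gamma\Phi_x\,dt+dW$ and $X_0=0$. It satisfies $du=\Phi_{xx}\,dW$ [11]. Following Lopatto [12], H.-B. Chen proved that $d\gamma$ has full support, and hence [13, Theorem 1.3 and Proposition 3.2]
$$\mathbb E\,\Phi_x(t,X_t)^2=t\qquad(0\le t<1).\tag{3}$$

We also borrow the cavity scheme of Aizenman, Sims and Starr [14], interpolation for diluted models [3, 4, 15], stochastic stability [16], reconstruction on trees [17], the conditioned second moment method [18], and the martingale view of (2) from [19].

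## 4. Theoretical arguments

Just above the bias $1/\sqrt r$, a magnetized configuration beats the spin glass. We start from such a configuration and enlarge the graph, keeping the total excess energy while a cap forces the magnetization per spin down. Eventually the magnetization is so small that free spins can cancel it.

### 4.1 Comparing sign distributions

**Lemma 3.** *Let $H$ be any function of finitely many spins, let $t>0$, and put $G_\pm(u,v)=\max(H\pm t\sigma_u\sigma_v)-\max H$. The kernels $G_+-G_-$, $\ 2t-G_+-G_-$ and $t-G_-$ are positive semidefinite.*

*Proof.* Let $\langle\cdot\rangle$ be the Gibbs average for $e^{\beta H}$. Then
$$G_\pm=t-\lim_{\beta\to\infty}\frac1\beta\sum_{k\ge1}\frac{(\mp\tanh\beta t)^k}{k}\langle\sigma_u\sigma_v\rangle^k ,$$
and each kernel $\langle\sigma_u\sigma_v\rangle^k$ is positive semidefinite. ∎

**Lemma 4.** *Give the vertices labels $\tau_u$ independent of the graph, and let $J_{uv}$ have mean $B(\tau_u,\tau_v)$. Adding a positive semidefinite kernel to $B$ cannot decrease the expected maximum, balanced or not, by more than $o(n)$.*

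*Proof.* Delete $\lceil\sqrt n\rceil$ edges and change the laws of the others one at a time. Given the rest, the ends of the current edge are a uniform pair among at least $\sqrt n$ half-edges. By Lemma 3 and the Schur product theorem, the expected change is the off-diagonal average of a bounded positive semidefinite matrix. It is therefore at least $-C/\sqrt n$. ∎

Give the vertices independent *weights* $\omega_u$, with $\mathbb P(\omega=0)=1/2$ and $\mathbb P(\omega=\pm1)=1/4\pm\xi/2$. Write
$$m=\frac1n\sum_u\sigma_u,\qquad M=\sum_u\omega_u\sigma_u .$$

**Lemma 5.** *Suppose $f_n(b_0)\le(s+\eta)n$, and let $0\le b\sqrt r\le1+2\varepsilon$. At bias $b$, whp every $\sigma$ with $H(\sigma)\ge(s+2\eta)n$ satisfies*
$$|m|\ge\eta/(8r),\qquad |M/n-\xi m|\le4a|m| .\tag{4}$$

*Proof.* Let $\tau_u=\pm1$ be independent with mean $a$, and put $g=\tau-a$. With $b'=(1+\varepsilon)b$, consider
$$B_0=b\,\tau_u\tau_v,\qquad B_1=b_0+b'g_ug_v .$$
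The kernel $B_1-B_0$ is positive semidefinite, because $b(1+1/\varepsilon)a^2\le b_0$.

Restrict the labels to the likely event $\sum g_u^2\le(1-9\varepsilon)n$. Let $\mathcal L$ be the resulting likelihood ratio of the signed graph under $B_1$ against constant bias $b_0$. With an independent copy $\tilde g$, restricted in the same way,
$$\mathbb E\mathcal L^2=\mathbb E\prod_{uv}(1+\kappa y_uy_v),\qquad y_u=g_u\tilde g_u,\qquad r\kappa=\frac{rb'^2}{1-b_0^2}\le1+7\varepsilon .$$
The values of $y$ along a random ordering of the half-edges form an i.i.d. sequence conditioned on its empirical law. That event has polynomially large probability, so
$$\mathbb E\mathcal L^2\le e^{o(n)}\,\mathbb E\exp\Big(\frac{r\kappa}{2n}\Big(\sum y_u\Big)^2\Big).$$
Given $\tilde g$, the sum is sub-Gaussian with variance proxy $(1-9\varepsilon)n$. Hence $\mathbb E\mathcal L^2\le e^{o(n)}$.

At bias $b_0$, linear deviations of the maximum are exponentially unlikely. By Cauchy–Schwarz, the balanced maximum under $B_1$ is at most $(s+\eta)n+o(n)$ whp. By Lemma 4 and concentration, the same holds under $B_0$.

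Now fix $|z|\le1/4$, and sample $\tau_u$ with conditional mean $a+z(\omega_u-\xi)$. The substitution $J_{uv}\to\tau_u\tau_vJ_{uv}$, $\sigma_u\to\tau_u\sigma_u$ preserves $H$ and turns bias $b$ into $B_0$. A configuration chosen before sampling $\tau$ gets magnetization $am+z(M/n-\xi m)+o(1)$.

If this is at most $\eta/(4r)$ in absolute value, the configuration can be balanced at a cost below $\eta n/2$. So whp this happens for no $\sigma$ with $H(\sigma)\ge(s+2\eta)n$. A finite net gives $|am+z(M/n-\xi m)|\ge\eta/(8r)$ for all $|z|\le1/4$ at once, and (4) follows. ∎

### 4.2 The starting point

**Lemma 6.** *At bias $(1+\varepsilon)/\sqrt r$, we have $\mathbb E\max H\ge(s+1)n$ for all large $n$.*

*Proof.* We first show that for small $h>0$,
$$P(h)\ge P(0)+h^2/2-Ch^3 .\tag{5}$$
Let $u$ be any martingale with $|u|\le1$ and $\mathbb Eu_t^2\ge t$. Using $|x|\ge u_1x$ in (2) gives
$$P(h)\ge hu_0+\mathbb Eu_1W_1 .$$
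For the optimal control at $h=0$ we have $u_1=\operatorname{sign}X_1$, and (3) gives equality. Thus $P(0)=\int_0^1\mathbb E\Phi_{xx}(t,X_t)\,dt$. Equation (3) also gives $\Phi_{xx}(0,0)=1$, so $\mathbb E\Phi_{xx}(t,X_t)=1+O(t)$ by Itô's formula.

Let $X'$ be the same diffusion started at time $h^2$ from the point $h$. As functions of the starting point, the expectations of $\Phi_x(t,X'_t)^2$ and of $\int_{h^2}^1\Phi_{xx}(t,X'_t)\,dt$ are even and have uniformly bounded third derivatives. This follows from the regularity of $\Phi$ and parabolic smoothing on $[0,1/2]$. The same holds for $\mathbb E\Phi_{xx}(t,X_t')$ when $t\le1/2$.

Since $\mathbb EX_{h^2}^2=h^2+O(h^3)$ and $\mathbb E|X_{h^2}|^3=O(h^3)$, these expectations differ from those for $X$ by $O(h^3)$. In particular $\mathbb E\Phi_x(t,X'_t)^2\ge t-Ch^3$.

Run $\Phi_x(\cdot,X')$ on a new clock. Map $[0,h]$ linearly onto $[h^2,h+Ch^3]$, continue at unit speed, and stop when the old time reaches 1. The resulting martingale has $\mathbb Eu_t^2\ge t$ and $u_0=h+O(h^2)$. Its initial speed is $v=1-h+O(h^2)$. For the time-changed Brownian motion,
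$$\mathbb Eu_1W_1=P(0)-h^2+(v^{-1/2}-1)h+O(h^3)=P(0)-h^2/2+O(h^3).$$
This proves (5).

Next, as in [2], for $0\le b\sqrt r\le2$,
$$\mathbb E\max H=\sqrt r\ \mathbb E\max\big(H_{SK}+\tfrac12b\sqrt r\,nm^2\big)+O(r^{1/3}n),\tag{6}$$
with an absolute implied constant. Indeed, by Azuma's inequality and a union bound, whp
$$\sum_{uv}x_ux_v=\frac r{2n}\Big(\sum_u x_u\Big)^2+O(\sqrt r\,n)\qquad\text{for all }x\in\{\pm1\}^n .$$
This handles the mean of the couplings. Replacing maxima by free energies at inverse temperature $\beta$ costs $O(n/\beta)$. Lindeberg's replacement of $J_e-b$ by standard Gaussians costs $O(\beta n+\beta^2rn)$. Gaussian interpolation to the SK covariance costs $O(\beta\sqrt r\,n)$. Taking $\beta=r^{-1/3}$ gives (6).

Finally, use $(1+\varepsilon)m^2/2\ge hm-h^2/(2+2\varepsilon)$ with $h=c\varepsilon$. By (5) and (6), the excess per spin over $s$ is at least $c\varepsilon^3\sqrt r-Cr^{1/3}$. This exceeds 2, since $\varepsilon^3\sqrt r$ has order $r^{7/20}$. ∎

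### 4.3 The cavity limit

Put $N_0=2\lceil c_rN/2\rceil$ and let $N_0\le n\le N$. To confine $M$ to $[0,\theta]$, add to $H$ the penalty
$$\Psi_\theta(M)=-r^2\varrho(M-\theta)-r^2(-M)_+,\qquad \varrho(x)=\sqrt{x_+^2+N^{9/5}}-N^{9/10}.$$
Leave $2\lfloor\sqrt N\rfloor$ uniformly chosen half-edges unmatched, and call them *open*.

A *gadget* is a finite rooted tree of extra spins, with edge signs, real fields and *ports*. A port is an edge of prescribed sign from a gadget spin to the owner of an independent uniform open half-edge. It does not use up that half-edge.

Fix a distribution of finite mean size that charges every gadget with rational fields, where size includes the absolute values of the fields. Add a Poisson$(\log N)$ number of independent gadgets from this distribution, called the *background*. Gadget spins are always optimized out. Let $F_n(b,\theta)$ be the expected maximum of the whole system.

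Call a configuration *near-maximal* if it is within $N^{2/3}$ of the maximum. Whp such configurations have $-o(N)\le M\le\theta+o(N)$, since otherwise flipping $N^{4/5}$ spins would gain too much.

Put $y=N^{3/4}$. Call $\theta$ *regular* if
$$F_n(b,\theta+y)-2F_n(b,\theta)+F_n(b,\theta-y)\le yN^{-1/24}.$$

**Lemma 7.** *In any interval of length $N^{9/10}$, a fraction $1-o(1)$ of the values $\theta$ are regular. For regular $\theta$ there is a number $h_N\in[-r^2,0]$ such that whp every near-maximal configuration has $-r^2\varrho'(M-\theta)=h_N+o(1)$.*

*Proof.* The maxima at $\theta$ and $\theta\pm y$ are whp within $N^{2/3}$ of their means. Evaluate a near-maximal configuration at $\theta\pm y$. Up to $O(N^{-1/12})$, the number $r^2\varrho'(M-\theta)$ lies above the left difference quotient of $F_n$ and below the right one. This gives the second claim.

It also bounds the second difference below by $-O(yN^{-1/12})$. Since $F_n$ is Lipschitz, the average of the second difference over the interval is $O(yN^{-3/20})$. Markov's inequality gives the first claim. ∎

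A *limit state* is a sequence $N\to\infty$ of parameters $(n,b,\theta)$ with $\theta$ regular and
$$f_n(b_0)\le(s+\eta)n,\qquad 1+\varepsilon\le b\sqrt r\le1+2\varepsilon,\qquad F_n(b,\theta)\ge(s+\tfrac94\eta)n .$$
We pass to a subsequence on which all the bounded quantities below converge, and write $h=\lim h_N$ and $\mu=\lim\theta/n$. By Lemma 5, near-maximal configurations have $m\ge\eta/(8r)$ and $M\ge0.9\,\xi mn$. So the second term of the penalty is inactive, and a new vertex of weight $\omega$ feels the field $h\omega+o(1)$.

The *base* is the system with $n$ vertices and $2r$ additional open half-edges. We extend it by adding boundedly many ordinary edges or vertices, attached to distinct uniform open half-edges. Two facts will be used repeatedly.

**(S1)** An extension by edges and by vertices of degree $r$ can be coupled with the system having the same numbers of vertices and open half-edges, so that the expected number of differing edges and ports is $o(1)$.

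To see this, generate the matching from a random ordering of the half-edges. Whp the new vertices have no open half-edges and no edges among themselves. Otherwise boundedly many transpositions repair this. The $O(\log N)$ background ports avoid any given open half-edge whp.

**(S2)** Adding finitely many given rational gadgets changes the law of the background by $o(1)$ in total variation.

An ordinary edge is, up to a constant, a spin with two ports, because $|x+x'|=1+xx'$ for signs $x,x'$. A new vertex is approximated by rational gadgets. Consequently, any bounded statistic that is Lipschitz in the energy function has the same limiting mean before and after an extension, or the addition of gadgets.

Let $V(x)$ be the limit of the expected increase of the maximum when the gadget $x$ is added to the base. By (S2), the gains of separate gadgets add. Extend $V$ to real linear combinations of gadgets. The *mass* of a combination is the sum of its coefficients.

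The product $xy$ identifies the two roots. The involution $x^*$ reverses the field and all signs at the root. The gadget $\Pi x$ has a new root, joined by a positive edge to the root of $x$. Let $[t]$ be a single spin in field $t$, and let $\ell_{\pm1}$ be a single spin with one port of sign $\pm1$. Put
$$q=\frac{\ell_1-\ell_{-1}}2,\qquad \ell_\beta=\frac{\ell_1+\ell_{-1}}2+\beta q,\qquad I=V(q^2),$$
$$v_t=\frac{[t]-[-t]}2,\qquad w_\zeta=\frac{[0]}2+\frac{[h]+[-h]}4+\zeta v_h .$$
Thus an ordinary new vertex is $w_\xi\ell_b^r$. Clearly $V(x^*)=V(x)$ and $V(x\,\Pi y)=V(y\,\Pi x)$.

**Lemma 8.** *In a limit state the following hold.*

(a) *The form $\langle x,y\rangle=-V(xy^*)$ is positive semidefinite on elements of mass zero. We write $x\equiv y$ if $x-y$ has mass zero and norm zero.*

(b) $\ell_1\equiv\Pi(w_\xi\ell_b^{r-1})$.

(c) $\frac12(F_{n+2}-F_n)\to V(w_\xi\ell_b^r)-\frac r2\big(V(\ell_0^2)-1+bI\big)$, *and* $n^{-1}\partial_bF_{n+2}\to rI/2$.

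(d) $s\le V(\ell_0^r)-\frac r2\big(V(\ell_0^2)-1\big)$.

*Proof.* (a) Add $k$ copies of each of finitely many gadgets. Apply Lemma 3 to their roots, with $t$ large but fixed. For distinct roots, $t-G_-$ is the loss from forcing them to be opposite. Its mean tends to $V(x)+V(y)-V(xy^*)$. Diagonal entries are bounded. Letting $k\to\infty$ shows that this kernel is positive semidefinite.

(b) Whp the owner of a uniform open half-edge has its other $r-1$ half-edges matched. Removing that vertex leaves a system of the same kind, to which it was attached uniformly. By (S2), for every gadget $x$,
$$V(x\ell_1)=V\big(x\,\Pi(w_\xi\ell_b^{r-1})\big)-V(w_\xi\ell_b^{r-1}).$$
The last term does not depend on $x$, which proves the claim.

(c) The two systems arise from the base by adding two vertices and $r$ edges, respectively. An edge of bias $\beta$ gains $V(\ell_1\ell_\beta)-1=V(\ell_0^2)-1+\beta I$. The derivative follows because the edges are exchangeable.

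(d) Take $k$ new spins with $r$ half-edges each. Consider three operations, each with a uniform sign:

1. join two unused new half-edges;
2. join the owners of two independent uniform open half-edges;
3. turn an unused new half-edge into a port.

Suppose $j$ new half-edges are unused. By Lemma 3, the expected gain of operation 3 is at least the mean of the other two, minus $C/j$.

Start with $rk-2\lceil k^{2/3}\rceil$ operations of type 3, and replace them one at a time by a fair choice between types 1 and 2. The order of the operations does not affect the law, and $j\ge k^{2/3}$ except with negligible probability. Comparing the two ends shows that the expected spin glass maximum on $k$ vertices, plus $\frac{rk}2(V(\ell_0^2)-1)$, is at most $kV(\ell_0^r)+o(k)$. ∎

Multiplication, the involution and $\Pi$ respect $\equiv$, since each has an adjoint. The map $\Pi$ is an orthogonal projection. Moreover $\Pi q\equiv q$, $\ \|q\|^2=I$, and $\Pi v_t\equiv v_t$ for $|t|\le1$. Define
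$$U(\beta)=V(w_0\ell_\beta^r),\qquad Z(\beta)=V(v_h\ell_\beta^r),\qquad \mathcal R=\sup_{|\beta|\le b}\big(b^4|U''''(\beta)|+\xi b^3|Z'''(\beta)|\big).$$
The polynomial $U$ is even and $Z$ is odd. By Lemma 8(b),
$$U'(b)+\xi Z'(b)=rV(q\ell_1)=rI .\tag{7}$$

The two main estimates say that a vertex responds almost linearly to the bias, and that many spins are nearly free.

**Proposition 9.** *In a limit state with $Z(b)\le0$, we have $\mathcal R\le Ca^{7/3}\sqrt r\,I$.*

**Proposition 10.** *In a limit state with $h\ne0$, we have $V\big(([h]+[-h]-2[0])\ell_b^r\big)\ge|h|\exp(-L^7)$.*

### 4.4 Proof of Theorem 2

Consider a limit state with $h<0$. Let $m_\omega$ be the limiting mean ground state spin of the vertices of weight $\omega$, and let $\bar m=\mathbb Em_\omega$. By exchangeability, $m_\omega$ is a subgradient at $h\omega$ of the convex function $t\mapsto V([t]\ell_b^r)$. Hence $m_1\le m_0\le m_{-1}$.

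By (4), $|\mathrm{Cov}(\omega,m_\omega)|\le4a\bar m$ and $0.9\,\xi\bar m\le\mu$. It follows that $m_{-1}-m_1\le Ca\bar m$. By convexity, $Z(b)/h\in[m_1,m_{-1}]$, and so
$$-1.2\,|h|\mu\le\xi Z(b)\le0 .\tag{8}$$
This holds trivially if $h=0$.

Convexity also bounds the left side of Proposition 10 by $|h|(m_{-1}-m_1)\le C|h|\mu$. Since $L^7$ is much smaller than $r^{1/200}$,
$$h=0\quad\text{whenever}\quad\mu\le2c_r^{2/5}.\tag{9}$$

Next, $V(\ell_0^r)\le U(0)$ by convexity. Lemma 8(c), Lemma 8(d) and (7) give
$$\lim\tfrac12(F_{n+2}-F_n)-s\ \ge\ \tfrac12\xi Z(b)+\big[U(b)-U(0)-\tfrac b2U'(b)\big]+\tfrac\xi2\big[Z(b)-bZ'(b)\big].$$
By parity and Taylor's formula, the last two terms are $O(\mathcal R)$. Using (8) and Proposition 9,
$$\lim\tfrac12(F_{n+2}-F_n)-s\ \ge\ -\tfrac35|h|\mu-Ca^{7/3}\sqrt r\,I .\tag{10}$$

Suppose the theorem fails for infinitely many $N$. Take $\zeta$ uniform in $[0,N^{9/10}]$, and for $N_0\le n\le N$ set
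$$\theta_n=\zeta+N_0^{2/5}n^{3/5}\min\{1,\,2-2n/N\},\qquad b_n\sqrt r=1+\varepsilon+C_1a^{7/3}\log(n/N_0).$$
Here $C_1$ is a large absolute constant. Since $a^{1/3}r^{1/200}\to0$ as $r\to\infty$, we have $b_n\sqrt r\le1+2\varepsilon$ throughout.

Let $D_n=\mathbb E_\zeta F_n(b_n,\theta_n)-sn$. At $n=N_0$ the cap is vacuous, and a global spin flip makes $M\ge0$. Lemma 6 gives $D_{N_0}\ge N_0-o(N)$.

We claim that $D_{n+2}\ge D_n-o(1)$, uniformly, as long as $D_n\ge N_0/2$. Irregular values of $\theta_n$ have probability $o(1)$ and cost $O(1)$. Varying $\zeta$ changes $F_n$ by only $o(N)$, so any sequence of regular values has a subsequence that is a limit state. In that state, each loss in (10) is compensated.

* Raising $b_n$ to $b_{n+2}$ changes the law of the signs by $O(N^{-1/2})$ in total variation. By Lemma 8(c), it gains $\frac12C_1a^{7/3}\sqrt r\,I$ per added vertex. This covers the second loss.
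* For $n\le N/2-2$, the cap rises by $\frac35\mu$ per added vertex. Evaluating the old maximizer shows that this gains at least $\frac35|h|\mu$, which covers the first loss.
* For larger $n$, (9) gives $h=0$. Then the first loss vanishes, and the bounded change of the cap costs $o(1)$.

This proves the claim, and therefore $D_N\ge N_0/2$. But $\theta_N=o(N)$. So whp there is a configuration with $H\ge(s+2\eta)N$ and $M=o(N)$, contradicting (4). ∎

## 5. Almost linear response

We prove Proposition 9. The idea is that $q$ nearly saturates a Kesten–Stigum bound, and this leaves little room for nonlinear terms.

**Branches.** A *branch* of depth 0 is a sign $J$ of mean $b$, with gadget $x=\ell_J$. A branch of depth $R+1$ consists of a sign $J$ of mean $b$, a weight $\omega$, and $r-1$ branches of depth $R$, all independent. Its gadget is $x=\Pi([h\omega]x_1\cdots x_{r-1})$ if $J=1$, and the image of this under $*$ if $J=-1$.

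By Lemma 8(b), averaging over the deepest level gives the gadget of the truncated branch, up to $\equiv$. So depths may be increased freely, and $\mathbb Ex\equiv\ell_b$.

Let $\psi$ be a function of a weight and $r-2$ branches of finite depth. Let $A_\psi$ be the $*$-even part of $\mathbb E\big(\psi\,[h\omega]x_1\cdots x_{r-2}\big)$, and put
$$K_\psi y=\Pi(A_\psi y),\qquad K=K_1 .$$
These operators are symmetric on the space $\mathcal H$ that they generate from $q$. Elements of $\mathcal H$ are $*$-odd and fixed by $\Pi$.

**The Kesten–Stigum bound.** Put $\lambda=((r-1)(1-b^2))^{-1/2}$. We claim that on $\mathcal H$,
$$\|K_\psi\|\le\lambda\|\psi\|_2 .\tag{11}$$

Take a deep branch, and a downward path of $k+1$ edges starting with its top edge. Let $\chi$ be the product of the following factors:

* $(J_e-b)/(1-b^2)$, for each edge $e$ of the path;
* $\psi_j$, evaluated on the weight and the side branches of the $j$th inner vertex, for $j=1,\dots,k$.

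Each edge factor extracts an odd part, so $\mathbb E(\chi x)\equiv K_{\psi_1}\cdots K_{\psi_k}q$. By independence, $\|\chi\|_2^2=(1-b^2)^{-k-1}\prod_j\|\psi_j\|_2^2$.

The functions $\chi$ of two paths are orthogonal unless one involves the last edge of the other. That requires the paths to separate within a bounded distance of their ends. Apply Bessel's inequality to the random variable $V(qx)$, which is bounded by 1. There are $(r-1)^k$ paths, so
$$|\langle q,K_{\psi_1}\cdots K_{\psi_k}q\rangle|\le C'\prod_j\lambda\|\psi_j\|_2,$$
where $C'$ depends only on $r$ and the depths of the $\psi_j$.

Hence $\langle y,K_\psi^ky\rangle=O((\lambda\|\psi\|_2)^k)$ for each $y\in\mathcal H$. For $\|y\|=1$ and $k=2^j$, repeated use of Cauchy–Schwarz gives $|\langle y,K_\psi y\rangle|\le\langle y,K_\psi^ky\rangle^{1/k}$. Letting $j\to\infty$ proves (11).

Define
$$\mathcal E(y)=\|y\|^2-\langle y,Ky\rangle/\lambda,\qquad \|y\|_t^2=\mathcal E(y)/t+t\|y\|^2\quad(t>0).$$
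If $\phi$ has mean zero, apply (11) to $\psi=1\pm t\phi/\|\phi\|_2$ and polarize. This gives
$$|\langle y,K_\phi y'\rangle|\le\lambda\|\phi\|_2\,\|y\|_t\|y'\|_t .\tag{12}$$

**Costs.** Say that an element $p$ has *cost* at most $\kappa$ if $p\equiv\mathbb E(gx)$ for a mean-zero function $g$ of one branch with $\|g\|_2\le\kappa$.

First, $q$ has cost at most $C\sqrt a$. Let $\tau_u$ be the product of the signs from the top of a branch down to $u$. By gauge invariance, $x$ depends only on the products $\tau_u\omega_u$ and on the values of $\tau$ at the ports. Let $Y$ be the posterior mean of the top sign given these data, under a uniform prior. Then $g=Y/(1+bY)$ has mean zero at bias $b$, and $\mathbb E(gx)\equiv q$.

Let $y_R=\mathbb EY^2$ at depth $R$, under the uniform prior. When two conditionally independent symmetric observations with posterior means $Y_1,Y_2$ are combined,
$$1-\mathbb EY^2=\mathbb E\,\frac{(1-Y_1^2)(1-Y_2^2)}{1-Y_1^2Y_2^2}\ge(1-\mathbb EY_1^2)(1-\mathbb EY_2^2).$$
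Consequently
$$y_{R+1}\le1-(1-2\xi^2)(1-b^2y_R)^{r-1}\le2\xi^2+(1+5\varepsilon)y_R-y_R^2/4 .$$
So $y_R\le Ca$ for large $R$, as required.

Second, for an integer $\Lambda$ put
$$\bar q=\frac1\Lambda\sum_{j=0}^{\Lambda-1}(K/\lambda)^jq .$$
This has cost at most $2/\sqrt\Lambda$. Indeed, take all $\psi_i=1$ above and sum $\chi$ over the paths with $j+1$ edges. After normalization, this represents $(K/\lambda)^jq$ by a function of norm $(1-b^2)^{-1/2}$. These functions are orthogonal for different $j$.

Now let $y,y'\in\mathcal H$, let $p,p'$ have costs $\kappa,\kappa'$, and let $|\beta|\le b$. Then
$$\begin{aligned}
r^2\,|V(yy'pp'\,w_0\ell_\beta^{r-4})|&\le C\sqrt r\,\kappa\kappa'\,\|y\|_t\|y'\|_t,\\
r^{3/2}\,|V(yy'p\,v_h\ell_\beta^{r-3})|&\le C\sqrt r\,\kappa\,\|y\|_t\|y'\|_t .
\end{aligned}\tag{13}$$
For the first line, let $g,g_1,g_2$ represent $q,p,p'$. Form the product of $1+(\beta-b)g+z_1g_1+z_2g_2$ over the $r-2$ branches. Its norm is bounded for $|z_1|\le1/(\kappa\sqrt r)$ and $|z_2|\le1/(\kappa'\sqrt r)$. By Cauchy's estimate, its coefficient of $z_1z_2$ has norm at most $Cr\kappa\kappa'$. This coefficient has mean zero.

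Multiply it by the bounded function of the weight that turns $w_\xi$ into $w_0$, and call the result $\phi$. Then
$$\langle y,K_\phi y'\rangle=(r-2)(r-3)\,V(yy'pp'\,w_0\ell_\beta^{r-4}),$$
and (12) applies. For the second line, use the coefficient of $z_1$ and the bounded function that turns $w_\xi$ into $v_h$.

**Near saturation.** We have $U''(b)+\xi Z''(b)=r(r-1)\langle q,Kq\rangle$. By parity and Taylor's formula, each of
$$bU'(b)-b^2U''(b),\qquad \xi\big(bZ'(b)-Z(b)\big),\qquad \xi b^2Z''(b)$$
is $O(\mathcal R)$. Since $Z(b)\le0$, equation (7) yields $b(r-1)\langle q,Kq\rangle\ge I-C\mathcal R/\sqrt r$. Also $b(r-1)\lambda\le1+3\varepsilon$. Therefore
$$\mathcal E(q)\le3\varepsilon I+C\mathcal R/\sqrt r .$$
On the other hand, (13) with all entries equal to $q$ gives $\mathcal R\le Ca\sqrt r\,(\mathcal E(q)/t+tI)$. Taking $t$ to be a large constant times $a$, we obtain
$$\mathcal E(q)\le Ca^2I .$$

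**The final bound.** Take $\Lambda=\lceil a^{-4/3}\rceil$ and $q'=q-\bar q$. Then $q'$ has cost at most $C\sqrt a$. The spectral theorem for the contraction $K/\lambda$ gives
$$\mathcal E(\bar q),\ \mathcal E(q')\le Ca^2I,\qquad \|q'\|^2\le2\Lambda\,\mathcal E(q).$$
So $\|y\|_a^2\le CaI$ for $y\in\{q,\bar q,q'\}$. For $t=\Lambda^{-1/2}$ we have the better bound $\|q'\|_t^2\le Ca^2\sqrt\Lambda\,I$.

Use the following identities, taking the first two factors of each term as $y,y'$ in (13):
$$q^4=q'\cdot q'\cdot(q'+3\bar q)\cdot q+q\cdot(\bar q+3q')\cdot\bar q\cdot\bar q,$$
$$q^3=q'\cdot q'\cdot(q'+3\bar q)+\bar q\cdot(\bar q+3q')\cdot\bar q .$$
They give
$$\mathcal R\le C\sqrt r\,I\Big(a^3\sqrt\Lambda+\frac a\Lambda+\xi a^{5/2}\sqrt\Lambda+\frac{\xi a}{\sqrt\Lambda}\Big)\le Ca^{7/3}\sqrt r\,I .\qquad∎$$

## 6. Free spins

We prove Proposition 10. For a gadget with no field at its root, let $2\Delta$ be the difference between the maxima with root spin $+1$ and with root spin $-1$. The average of the gains with root fields $t$ and $-t$ exceeds the gain with field 0 by $(t-|\Delta|)_+$. Let $S_j(t)$ be the limiting mean of this quantity for $\ell_0^j$.

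We will change the bias of at most $2r$ signs between $b$ and 0. The likelihood ratios have bounded second moments in both directions. So an event of probability $p$ under one law has probability at most $C\sqrt p$ under the other.

**Lemma 11.** *In a limit state with $|h|\le2$, there is an even $j\in[r/4,r]$ such that $S_j(t)\ge t\exp(-3L^6)$ for all $t>0$.*

*Proof of Proposition 10.* Flip the $r$ port signs one after another. This reverses $\Delta$ in steps of size at most 2. So $\mathbb P(|\Delta|\le1)\ge1/(r+1)$ for unbiased signs, which settles the case $|h|>2$.

Let $|h|\le2$. For even $j$ we have $S_j(2t)=2\|\ell_0^{j/2}v_t\|^2$. By Cauchy–Schwarz, the sequence $S_0,S_2,S_4,\dots$ is log-convex. It is bounded, hence nonincreasing, and $S_0(t)=t$. Lemma 11 then gives $S_j(t)\ge t\exp(-12L^6)$ for every even $j\le r$. If $r$ is even, take $j=r$ and change the bias.

If $r$ is odd, put $t=|h|/3$ and $y=\ell_0^{r-1}v_t$. Since $\Pi v_t\equiv v_t$,
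$$V(y\,\Pi y)=\|\Pi y\|^2\ge\frac{\langle y,v_t\rangle^2}{\|v_t\|^2}=\frac{S_{r-1}(2t)^2}{4t}\ge t\exp(-24L^6).$$
The left side is a mixed difference in fields $\pm t$ at the two spins of the gadget $\ell_0^{r-1}\,\Pi\ell_0^{r-1}$. This difference is at most $t$, and it vanishes unless $|\Delta|\le2t$. So $|\Delta|\le2t$ has probability at least $\exp(-24L^6)$ for this gadget.

Now expand one port of $\ell_b^r$ by Lemma 8(b). Keep the case where the port is positive and the inner spin has weight 0, and change the bias. This gives the stated bound. ∎

For Lemma 11 we need a packing bound.

**Lemma 12.** *Let $\mathcal A\subset\{\pm1\}^r$. Suppose that, with probability at least $p$, a uniform sign vector $J$ has $|J\cdot\alpha|\le4k$ for all $\alpha\in\mathcal A$. If $w\ge C(k+\log(2/p))$, then every subset of $\mathcal A$ with pairwise Hamming distances at least $w$ has size at most*
$$\exp\big(C\log r\,\big(k^2/w+\log(2/p)\big)\big).$$

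*Proof.* Let the subset have size $Q$, and compare its maximal nets at dyadic scales. For some $w'\ge w$, a ball of radius $2w'$ around some $\alpha_0\in\mathcal A$ contains $Q'\ge Q^{c/\log r}$ points at pairwise distance at least $w'$.

Sudakov's minoration for Bernoulli processes [20] gives, over these points,
$$\mathbb E\max J\cdot(\alpha-\alpha_0)\ge c\min\{\sqrt{w'\log Q'},\,w'\}.$$
The maximum is a convex function of $J$ with Lipschitz constant $C\sqrt{w'}$. By Talagrand's concentration inequality [21] and the hypothesis, its mean is at most $8k+C\sqrt{w'\log(2/p)}$. Comparing the two bounds proves the lemma. ∎

*Proof of Lemma 11.* Break ties between configurations by a uniformly random order, so that ground states are unique. The *margin* of a vertex $u$ is $\sum_{e=uu'}J_e\sigma_u\sigma_{u'}$, summed over ordinary edges.

Add one ordinary vertex $v$ to the base. Let $\pi(k)$ be the limiting probability that its margin in the ground state is at most $k$. This is also the expected fraction of such vertices.

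Put $k_i=r/L^i$ and $p_i=r^{-100^i}$. Take the first $i\ge0$ for which $k_i\le L^4$ or $\pi(k_{i+1})<p_{i+1}$, and write $k=k_i$, $p=p_i$. Then $\pi(k)\ge p\ge r^{-C}$ and $k\ge L^3$. Moreover,
$$k\le L^4\qquad\text{or}\qquad\pi(k/L)<p^{100}.$$

From now on give $v$ unbiased signs $J$. Its margin is at most $k$ with probability at least $cp^2$; call this event $\mathcal G$.

Let $\mathcal A$ be the set of base configurations within $2k$ of the base maximum. Call the restriction of a configuration to the neighbors of $v$ its *pattern*. Adding $v$ changes the penalty of a near-maximal configuration by at most 3. So on $\mathcal G$ the ground state lies in $\mathcal A$, and $|J\cdot\alpha|\le4k$ for every pattern $\alpha$ of $\mathcal A$.

**Claim.** With probability at least $cp^2$, the pattern of the ground state lies in a list of at most $\exp(L^6)$ patterns, chosen independently of $J$.

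We may discard the bases and neighbor choices for which $\mathcal G$ has conditional probability below $p^3$. If $k\le L^4$, the claim follows from Lemma 12 with $w=L^5$. So assume $k>L^4$.

*Step 1: properties of the graph.* Chernoff bounds and a union bound show that whp the following hold for all $\sigma$ and all vertex sets $S$, where $|S|=xn$.

* (G1) If $x\ge r^{-10}$, then $\big|\sum_{uu'\subset S}J_{uu'}\sigma_u\sigma_{u'}\big|\le C|S|\big(\sqrt{rx\log r}+\log r\big)$.
* (G2) If $x\ge L/r$, then at least a fraction $x^2/3$ of all edges lie in $S$ and are unsatisfied by $\sigma$.
* (G3) If $x\le r^{-10}$, then $S$ spans at most $2|S|$ edges.

For (G1) and (G2) there are $\exp(C|S|\log r)$ choices of $S$ and $\sigma|_S$, and the number of edges in $S$ has mean about $rnx^2/2$. For (G3), the union bound over sets of a given size is $(Cr^2x)^{|S|}$.

*Step 2: rigid configurations.* Let $W(\sigma)$ be the smallest set of base vertices that contains

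* the vertices of margin at most $k/L-2$,
* the endpoints of background ports, and
* every vertex with at least ten edges into $W(\sigma)$.

Call $\sigma$ *rigid* if $W(\sigma)$ contains at most a fraction $r^{-20}$ of the vertices and of the open half-edges.

By (G3), the last rule at most doubles an initial set of density below $r^{-10}/2$. So, with the original bias at $v$, the ground state satisfies $\mathbb E|W|/n\le r^{11}p^{100}$. This remains true with the threshold $k/L$ and with the edges of $v$ included.

To treat the open half-edges, join two of them by an ordinary edge. With probability at least $0.4$ this edge is satisfied, and then the ground state is unchanged. In that case $W$ is contained in the corresponding set of the extended system with threshold $k/L$. By (S1) and (S2), the new edge is exchangeable with the others and the same bound holds for that set.

Markov's inequality and the change of bias now show that the ground state is rigid except with probability $Cp^{20}$.

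*Step 3: clusters.* Put $\delta=k^2/(rL^3)$. Suppose two rigid configurations differ on a set $S$ of density $x>r^{-10}$. Their margins on $S$ add up to four times the sum in (G1). By rigidity they also add up to at least $|S|k/L$. Therefore $x>\delta$. So the rigid configurations form clusters of diameter at most $r^{-10}$, at mutual distance greater than $\delta$.

Let $\sigma,\alpha\in\mathcal A$ lie in one cluster and differ on $S$. By (G3), if $S\setminus W(\sigma)$ is nonempty, it has a vertex with at most four edges inside it. That vertex has at most nine edges into $W(\sigma)$. Flipping it in $\alpha$ therefore gains at least $k/L$. Repeating this shows that
$$|S\setminus W(\sigma)|\le2L .\tag{14}$$

*Step 4: separation is visible on the open half-edges.* Take the ground states for two independent additions of $v$ to the same base. Let $\mathcal B$ be the event that they differ on at least a fraction $\delta$ of the vertices, but on less than a fraction $\delta/10$ of the open half-edges.

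Choose $l$ uniform edges of the base. On $\mathcal B$, by (G2), with probability at least $(\delta^2/3)^l-o(1)$ they all lie in the difference set and are unsatisfied by both states. Deleting such edges leaves both ground states unchanged.

In the system with these $l$ random edges deleted, their $2l$ ends are uniformly placed among the open half-edges, up to $o(1)$ in total variation. Hence
$$\mathbb P(\mathcal B)\,(\delta^2/3)^l\le(\delta/10)^{2l}+o(1).$$
Since $l$ is arbitrary, $\mathbb P(\mathcal B)=o(1)$.

*Step 5: the list.* Put $Q=\lceil\exp(L^4)\rceil$. Make $\lceil Q/p^3\rceil$ further independent additions of $v$ to the same base. Keep the ground states that are rigid and lie in $\mathcal A$, and select one *center* from each cluster that occurs.

Suppose there are at least $Q$ centers. By Step 4 and a Chernoff bound, $Q$ of them have patterns at pairwise distance at least $w=r\delta/20$, except with probability $Q^2\exp(-cL^5)+o(1)$. Since $k^2/w=20L^3$, Lemma 12 shows that this is one of the discarded cases.

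Suppose there are fewer than $Q$ centers. By exchangeability, the event that this happens and our ground state is a rigid member of $\mathcal A$ in a new cluster has probability at most $p^3$. Except with probability $Qr^{-19L^4}$, each center $\sigma$ has at most $L^4$ neighbors of $v$ in $W(\sigma)$. By (14), the members of $\mathcal A$ in these clusters have at most $Q\,2^{L^4}(r+1)^{2L}$ patterns. This proves the claim.

*Step 6: a collision.* Keep the base, the weight of $v$ and its neighbors, and sample two independent sign vectors $J,J'$. By the claim and Cauchy–Schwarz, with probability at least $\exp(-2L^6)$ the two ground states have the same pattern $\alpha$, the same spin at $v$, and $J\cdot\alpha=J'\cdot\alpha$.

Put $J_\pm=(J\pm J')/2$. Then $J_-\cdot\alpha=0$, so $J_-$ has an even number $j$ of nonzero entries. Also $j\ge r/4$, except with probability $e^{-cr}$.

Let $v$ keep only the couplings $J_+$, and attach a new spin with the couplings $J_-$. The two values of this spin reproduce the systems $J$ and $J'$, whose maxima are equal. So the new spin has $\Delta=0$. Given the support of $J_-$, its signs are uniform. Choose the most likely $j$, and remove $v$ by (S2). ∎

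## 7. Possible generalizations

At inverse temperature $\beta$, the quantity $(\beta n)^{-1}\log\sum_\sigma e^{\beta H}$ is within $(\log2)/\beta$ of the maximal energy per spin. So for $r\ge r_0$, $\beta>2/\eta$ and the sizes in Theorem 2, the ferromagnet at zero magnetization and the antiferromagnet also have different free energies. The agreement proved in [7, 8] therefore cannot extend to all temperatures at these degrees.

If $\mathbb E|BW|/n$ converges, then Theorem 1 holds for all large even sizes. We have not proved this convergence. We also make no claim about small degrees, such as those simulated in [1], and we do not expect $c_r$ to be the true order of the discrepancy.

## 8. Conclusion

For every sufficiently large degree, of either parity, relation (1) fails along a sequence of sizes. The discrepancy has the sign anticipated in [9]. The argument of [1] takes zero magnetization on a regular graph to imply symmetric cavity fields. Free spins break this link: they can absorb a small magnetization, and so leave the remaining spins able to profit from the ferromagnetic bonds.
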